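\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,tikz}
\newtheorem{thm}{Theorem}
\newtheorem{clm}{Claim}
\newtheorem{rem}{Remark}
\newcommand\cX{\mathcal{X}}
\newcommand\cP{\mathcal{P}}
\newcommand\cF{\mathcal{F}}
\newcommand\cE{\mathcal{E}}
\newcommand\cH{\mathcal{H}}
\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\eps{\varepsilon}
\newcommand\adv{\mathsf{adv}}
\newcommand\Poi{\mathrm{Poi}}
\newcommand\TV{d_{\mathrm{TV}}}

\title{Robust Hypothesis Testing with Abstention\\ on Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A detector must decide between two composite hypotheses. An adversary may replace the samples at a random fraction $\eps$ of the locations, and only then may the detector abstain. We determine the order of the optimal error exponent and the sample complexity for arbitrary hypotheses, up to an arbitrarily small change in $\eps$ and constants that depend on this change alone. For label-invariant hypotheses the answer is an explicit formula, and it shows that the sample complexity grows with $\eps$ in jumps. In particular, certifying that a distribution on $d$ symbols is uniform takes $\Theta(d^{1-1/k})$ samples, where $k$ steps through $2,3,4,\ldots$ at explicit contamination levels. On every step we find the exact trade-off between the error exponents. By contrast, $O(\sqrt d)$ samples suffice against i.i.d.\ replacements, and $\Omega(d)$ are needed under strong contamination or without abstention.
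\end{abstract}
Proofs not given in the main text appear in the Appendices.

\section{Introduction}
A system that can hand a suspicious data set over to a human does not have to undo an attack. It only has to decide correctly on clean data and avoid being misled by tampered data. Managoli, Sahasranand and Prabhakaran~\cite{MSP} formalized this as hypothesis testing with abstention. For two fixed distributions on a fixed alphabet, they found the optimal error exponents under two \emph{ingress} models, where the locations open to the adversary are random, and under strong contamination, where the adversary chooses them. In both ingress models, an adversary who sees everything does no better than one who inserts i.i.d.\ samples. Their analysis uses the method of types, which needs far more samples than symbols. In out-of-distribution detection, however, the hypotheses are usually composite and the alphabet is much larger than the sample. We ask what determines the performance of an abstaining detector in that setting, and how much abstention is worth.

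Robust tests for two distributions go back to Huber~\cite{Huber}, and their sample complexity was recently studied in~\cite{VPJ}. Learning with abstention on adversarial inputs is treated in~\cite{GKKM,GHMS}, and tests between a clean and a contaminated Gaussian underlie adaptive robust confidence intervals~\cite{LG}. Adaptive and oblivious adversaries are equivalent up to polynomial factors~\cite{BLMT,BV}, and polynomial gaps between them do occur~\cite{CHLLN,BV}. Without an adversary, uniformity testing on $d$ symbols takes $\Theta(\sqrt d)$ samples~\cite{Paninski}, and its error exponents were found by Huang and Meyn~\cite{HM}. Comparing observed and expected multiplicities is a familiar approach to label-invariant problems~\cite{Valiant,VV}, and lower bounds of order $d^{1-1/k}$ arise there from matching $k-1$ moments~\cite{RRSS}. The closest work on large alphabets is that of Acharya, Sun and Zhang~\cite{ASZ}. They solve identity testing under strong contamination, where $\Theta(d)$ samples are needed at constant parameters, and they build attacks from optimal couplings, an idea we also use. Black and Ye~\cite{BY} test uniformity against inserted samples with the help of queries that reveal which samples are genuine. We know of no earlier characterization for general composite hypotheses under ingress with abstention.

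We show that for arbitrary hypotheses the optimal error is governed by the largest gap between the means of a monotone Lipschitz statistic, with no variance term and no dependence on the alphabet (Theorem~\ref{thm:general}). We evaluate this gap for all label-invariant hypotheses (Theorem~\ref{thm:sym}). The resulting sample complexity is a staircase in $\eps$ (Theorem~\ref{thm:stair}). For uniformity testing we locate every step and determine the exponent region on it (Theorem~\ref{thm:unif}). Hence i.i.d.\ attacks, optimal in~\cite{MSP}, can be almost quadratically weaker than the best ones on large alphabets. Finally, the sublinear rates are lost if the adversary chooses the locations or if the detector cannot abstain (Theorem~\ref{thm:strong}).

\subsubsection*{Notation}
Logarithms are natural. The \emph{histogram} $h\in\mathbb{N}^{\cX}$ of a sequence records the number of occurrences of each symbol, and $1_x$ is the histogram of the single symbol $x$. Inequalities between vectors are coordinatewise. For $r\in[0,\infty)^{\cX}$, $\Poi(r)$ is the law of a histogram with independent Poisson entries of means $r_x$, and $\E_r$ is expectation under it. For vectors or sequences, let
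\[
\delta(u,v):=\sum_i (u_i-v_i)_+ .
\]
This function is convex and satisfies the triangle inequality. We write $\|P\|_j=(\sum_xP(x)^j)^{1/j}$. For $u,v>0$, $D(u\|v)=u\log(u/v)-u+v$ is the divergence between Poisson laws with means $u$ and $v$.

\section{Problem Statement}
Let $\cX$ have $d$ elements, and let $\cP_0,\cP_1$ be nonempty sets of distributions on $\cX$. Under $\cH_i$, the samples $X^n$ are i.i.d.\ from an unknown member of $\cP_i$. A possibly randomized detector $\phi:\cX^n\to\{0,1,\bot\}$ receives either $X^n$ or an adversary's modification $Y^n$. We use the three models of~\cite{MSP}.

In the two ingress models, the adversary may replace the $X_i$ with $Z_i=1$, where $Z^n\in\{0,1\}^n$ is independent of $X^n$. The vector $Z^n$ is i.i.d.\ $\mathrm{Ber}(\eps)$ for \emph{memoryless ingress}, and uniform of weight $\lceil n\eps\rceil$ for \emph{fixed weight uniform ingress}. Under \emph{strong contamination} the adversary may replace any $n\eps$ samples. It knows the detector and the true distribution, and it sees $X^n$ and $Z^n$. An \emph{oblivious} adversary instead writes down its list of replacements without seeing $X^n$ or $Z^n$. Everything in Sections~\ref{sec:general}--\ref{sec:unif} holds for both ingress models.

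Two errors concern the decision $1$:
\begin{align*}
E_{0\bot|1}(n)&=\sup_{Q\in\cP_1}\PP_{X^n\sim Q^n}(\phi(X^n)\ne1), \tag*{(no adversary)}\\
E^{\adv}_{1|0}(n)&=\sup_{P\in\cP_0}\sup_{A}\ \PP_{X^n\sim P^n,\,A}(\phi(Y^n)=1). \tag*{(worst adversary $A$)}
\end{align*}
Define the optimal error and the sample complexity of this decision by
\[
\cE_1(n)=\inf_\phi\big(E_{0\bot|1}(n)+E^{\adv}_{1|0}(n)\big),\qquad
n_1^*=\inf\{n\ge1:\cE_1(m)\le1/3\text{ for all }m\ge n\}.
\]
Exchanging the hypotheses defines the other two errors, $\cE_0(n)$ and $n_0^*$.

The two decisions can be studied separately. Given a detector $\phi_i$ for each decision $i$, declare $i$ if $\phi_i$ declares $i$ and $\phi_{1-i}$ does not declare $1-i$, and abstain otherwise. An adversary may leave the samples alone, so a union bound shows that the least sum of all four errors lies between $\cE_0+\cE_1$ and $2(\cE_0+\cE_1)$. We therefore concentrate on $\cE_1$.

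Throughout, $N$ is the histogram of $n$ clean samples from $Q\in\cP_1$, and $K$ is the histogram of the \emph{retained} samples $(X_i:Z_i=0)$ from $P\in\cP_0$. For $\eta>0$ there are couplings under which, except with probability $Ce^{-cn}$,
\begin{equation}\label{eq:sandwich}
N^-\le N\le N^+,\quad K^-\le K\le K^+,\qquad
N^\pm\sim\Poi(e^{\pm\eta}nQ),\quad K^\pm\sim\Poi(e^{\pm\eta}(1-\eps)nP).
\end{equation}
To see this, read each triple from prefixes of one i.i.d.\ sequence and apply Chernoff bounds to the lengths. The constants $c,C>0$ depend only on $\eta$ and a lower bound on $1-\eps$.

\section{Ingress Contamination: Arbitrary Hypotheses}\label{sec:general}
An ingress adversary can produce exactly those histograms of size $n$ that dominate $K$. This suggests using statistics that additional samples cannot decrease. Let
\[
\cF=\{F:\mathbb{N}^{\cX}\to\mathbb{R}\ :\ 0\le F(h+1_x)-F(h)\le1\text{ for all }h,x\},
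\]
and define
\begin{gather*}
W(s,t)=\sup_{F\in\cF}\Big(\inf_{P\in\cP_0}\E_{sP}F-\sup_{Q\in\cP_1}\E_{tQ}F\Big),\\
W_\eps(t)=W((1-\eps)t,t),\qquad T_\eps=\inf\{t:W_\eps(t)\ge1\},
\end{gather*}
with $\inf\varnothing=\infty$.

\begin{thm}\label{thm:general}
Let $0<\gamma\le\eps\le1-\gamma$. There are $c,C>0$, depending only on $\gamma$, such that for all $\cX,\cP_0,\cP_1$ and $n$,
\begin{equation}\label{eq:main}
(\gamma/5)^{W_{\eps-\gamma}(n)}-Ce^{-cn}\ \le\ \cE_1(n)\ \le\ 2e^{-\gamma W_{\eps+\gamma}(n)/8}+Ce^{-cn}.
\end{equation}
Moreover, $cT_{\eps-\gamma}\le n_1^*\le CT_{\eps+\gamma}$.
\end{thm}

Thus $\min\{n,-\log\cE_1(n)\}$ has the order of $W_\eps(n)$, up to the slack $\gamma$ and an additive constant.

\begin{rem}
For simple hypotheses, $W_\eps(n)=n\,\delta((1-\eps)P,Q)$. Some slack is unavoidable even there. For $P=\mathrm{Ber}(1)$, $Q=\mathrm{Ber}(1/2)$ and $\eps=1/2-\zeta$ we have $T_\eps=1/\zeta$, while memoryless ingress forces $\Omega(1/\zeta^2)$ samples.
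\end{rem}

Clearly $0\le W(s,t)\le s$, and $W$ is nondecreasing in $s$. To \emph{thin} a histogram by $\theta\in(0,1]$ is to keep each of its samples independently with probability $\theta$. This turns $\Poi(r)$ into $\Poi(\theta r)$. If $F\in\cF$, then $h\mapsto\theta^{-1}\E F(h\text{ thinned by }\theta)$ is also in $\cF$. Hence
\begin{equation}\label{eq:scale}
W(\theta s,\theta t)\le\theta\, W(s,t).
\end{equation}

\paragraph*{Achievability}
A small change in the sampling rate pays for all the fluctuations of a statistic in $\cF$.
\begin{clm}\label{clm:conc}
For $F\in\cF$, $r\in[0,\infty)^\cX$ and every real $\theta$, we have $\log\E_re^{\theta F}\le\theta\,\E_{e^\theta r}F$.
\end{clm}
This is a two-sided Poisson form of the bicriterion inequality of Alon et al.~\cite{Alon}. Appendix~\ref{app:general} gives a short proof.

Put $\eta=\gamma/4$, $s=e^{-2\eta}(1-\eps)n$, $t=e^{2\eta}n$ and $w=W(s,t)$. By~\eqref{eq:scale},
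\[
w\ge W(e^{-\gamma}(1-\eps)n,n)\ge W_{\eps+\gamma}(n).
\]
Let $F$ attain $w$ (see Claim~\ref{clm:dual} below), and let $b=\sup_Q\E_{tQ}F$. The detector declares $1$ when the observed histogram $h$ has $F(h)<b+w/2$.

Suppose that~\eqref{eq:sandwich} holds. As $F$ is monotone, an error on clean data implies $F(N^+)\ge b+w/2$, and a successful attack implies $F(K^-)<b+w/2$. Apply Markov's inequality and Claim~\ref{clm:conc}, with $\theta=\eta$ in the first case and $\theta=-\eta$ in the second. Since $\E_{tQ}F\le b$ and $\E_{sP}F\ge b+w$, each event has probability at most $e^{-\eta w/2}$. This gives the upper bound in~\eqref{eq:main}.

\paragraph*{Converse}
We use the dual description of $W$.
\begin{clm}\label{clm:dual}
The supremum in $W(s,t)$ is attained. For each $w>W(s,t)$ there is a pair $(H,H')$ with $\E\,\delta(H,H')\le w$, such that the law of $H$ is a finite mixture of the laws $\Poi(sP)$, $P\in\cP_0$, and that of $H'$ is a finite mixture of the laws $\Poi(tQ)$, $Q\in\cP_1$.
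\end{clm}
Take $s=(1-\eps+\gamma)n$, $t=n$ and $\eta=\gamma/4$. Thin $H$ and $H'$ by $e^{-\eta}$, using the same coins for the $\min(H_x,H'_x)$ common copies of each $x$. The results satisfy $\tilde H\le\tilde H'$ whenever all $\delta(H,H')$ other samples of $H$ are discarded. By Jensen's inequality,
\[
\PP(\tilde H\le\tilde H')\ge\E(1-e^{-\eta})^{\delta(H,H')}\ge(\gamma/5)^w .
\]
Let $K$ and $N$ be generated from the corresponding mixtures over $P$ and $Q$. Since $e^{-\eta}(1-\eps+\gamma)\ge e^\eta(1-\eps)$, \eqref{eq:sandwich} gives couplings with $K\le\tilde H$ and $\tilde H'\le N$ except with probability $Ce^{-cn}$. Gluing the three couplings yields
\[
\PP(K\le N)\ge(\gamma/5)^w-Ce^{-cn}.
\]

Averaging a detector over permutations of the locations increases neither worst-case error. We may thus assume that it declares $1$ with a probability $g(h)$ that depends only on the histogram. The adversary draws $N$ from its conditional law given $K$, and completes $K$ to $N$ whenever $K\le N$. Then
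\begin{equation}\label{eq:forge}
E_{0\bot|1}(n)+E^\adv_{1|0}(n)\ge\E[1-g(N)]+\E[g(N)\mathbf{1}\{K\le N\}]\ge\PP(K\le N).
\end{equation}
Letting $w\downarrow W_{\eps-\gamma}(n)$ completes the proof of~\eqref{eq:main}.

For the sample complexity, let $L$ be a large constant depending on $\gamma$. If $n>LT_{\eps+\gamma}$, then $n>L$ and, by~\eqref{eq:scale}, $W_{\eps+\gamma}(n)\ge L$. So $\cE_1(n)\le1/3$. If $L\le n<T_{\eps-\gamma}/L$, then $W_{\eps-\gamma}(n)\le1/L$, so $\cE_1(n)>1/3$. If there is no such $n$, then $T_{\eps-\gamma}\le L(L+1)$ and the lower bound is trivial. \hfill$\square$

\section{Ingress Contamination: Label-Invariant Hypotheses}\label{sec:sym}
Suppose now that $\cP_0$ and $\cP_1$ are closed under permutations of $\cX$. Hypotheses about entropy, support size or distance from uniformity are of this kind. For $j\ge1$, let
\[
G_j(h)=|\{x:h_x\ge j\}|,\qquad \bar G_j(r)=\E_rG_j=\sum_x\PP(\Poi(r_x)\ge j).
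\]
The sequence $G(h)=(G_j(h))_{j\ge1}$, which we call the \emph{profile}, determines $h$ up to relabelling. If $h$ and $h'$ are both sorted in decreasing order, then counting the pairs $(x,j)$ with $h_x\ge j>h'_x$ gives
\begin{equation}\label{eq:sort}
\delta(h,h')=\delta(G(h),G(h')).
\end{equation}
Define
\begin{gather*}
\Gamma(s,t)=\inf_{P\in\cP_0,\,Q\in\cP_1}\ \sum_{j\ge1}\big(\bar G_j(sP)-\bar G_j(tQ)\big)_+,\\
\Gamma_\eps(t)=\Gamma((1-\eps)t,t),\qquad S_\eps=\inf\{t:\Gamma_\eps(t)\ge1\}.
\end{gather*}
Unlike $W$, this involves no optimization over statistics or priors.

\begin{thm}\label{thm:sym}
For label-invariant hypotheses, $0<\gamma\le\eps\le1-\gamma$ and all $t>0$,
\begin{equation}\label{eq:sym}
\Gamma_{\eps+\gamma}(t)-450/\gamma^2\le W_\eps(t)\le\Gamma_{\eps-\gamma}(t)+450/\gamma^2 .
\end{equation}
Moreover, $cS_{\eps-\gamma}\le n_1^*\le CS_{\eps+\gamma}$, where $c,C>0$ depend only on $\gamma$.
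\end{thm}

The key fact is that the profile of a sample fits inside that of an independent, slightly larger sample after $O(1)$ deletions. This holds whatever the distribution and the sample size.
\begin{clm}\label{clm:profile}
If $H\sim\Poi(r)$ and $H'\sim\Poi(e^\eta r)$ are independent and $\eta>0$, then $\E\,\delta(G(H),G(H'))\le25/\eta^2$.
\end{clm}
By Jensen's inequality it follows that
\begin{equation}\label{eq:self}
\E_r\,\delta(G,\bar G(e^\eta r))\le25/\eta^2,\qquad \E_r\,\delta(\bar G(e^{-\eta}r),G)\le25/\eta^2 .
\end{equation}
The function $\Gamma$ is nondecreasing in $s$, and it too satisfies~\eqref{eq:scale}. Indeed, let $\pi_{ji}$ be the probability that the $j$th success in a sequence of $\mathrm{Ber}(\theta)$ trials occurs at trial $i$. Then $\bar G_j(\theta r)=\sum_i\pi_{ji}\bar G_i(r)$ and $\sum_j\pi_{ji}=\theta$. Below, $\eta=\gamma/3$ and $s=(1-\eps)t$.

\paragraph*{Achievability}
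Consider the statistic
\[
F(h)=\inf_{Q\in\cP_1}\delta\big(G(h),\bar G(e^\eta tQ)\big).
\]
An extra sample raises exactly one $G_j$ by one, so $F\in\cF$. By~\eqref{eq:self}, $\E_{tQ}F\le25/\eta^2$ for $Q\in\cP_1$. For $P\in\cP_0$, the triangle inequality gives
\[
F(h)\ge\Gamma(e^{-\eta}s,e^\eta t)-\delta\big(\bar G(e^{-\eta}sP),G(h)\big).
\]
Using~\eqref{eq:self} again, $W(s,t)+50/\eta^2\ge\Gamma(e^{-\eta}s,e^\eta t)\ge\Gamma(e^{-2\eta}s,t)\ge\Gamma_{\eps+\gamma}(t)$.

\paragraph*{Converse}
Averaging $F\in\cF$ over relabellings does not decrease the gap in the definition of $W$. By~\eqref{eq:sort}, the averaged $F$ satisfies $F(h)-F(h')\le\delta(G(h),G(h'))$. For any $P$ and $Q$, the triangle inequality and~\eqref{eq:self} now give
\[
\E_{sP}F-\E_{tQ}F\le\delta\big(\bar G(e^\eta sP),\bar G(e^{-\eta}tQ)\big)+50/\eta^2 .
\]
Hence $W(s,t)-50/\eta^2\le\Gamma(e^\eta s,e^{-\eta}t)\le\Gamma(e^{2\eta}s,t)\le\Gamma_{\eps-\gamma}(t)$, which proves~\eqref{eq:sym}.

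With $L=1+450/\gamma^2$, \eqref{eq:sym} and the scaling of $W$ and $\Gamma$ give $S_{\eps-\gamma}/L\le T_\eps\le LS_{\eps+\gamma}$. Applying this and Theorem~\ref{thm:general}, each with slack $\gamma/2$, bounds $n_1^*$. \hfill$\square$

\medskip
Call the hypotheses \emph{$M$-flat} if all their probabilities are at most $M/d$. For $1\le k\le\infty$, let
\[
\eps_k=\inf_{P\in\cP_0,\,Q\in\cP_1}\ \sup_{j\in\mathbb{N},\,1\le j\le k}\Big(1-\frac{\|Q\|_j}{\|P\|_j}\Big),
\qquad\text{so that}\quad 0=\eps_1\le\eps_2\le\cdots\le\eps_\infty .
\]

\begin{thm}\label{thm:stair}
Let the hypotheses be label-invariant and $M$-flat, let $k\ge2$, and let $0<\gamma\le\eps\le1-\gamma$. As $d\to\infty$, with constants depending only on $k,M,\gamma$:
\begin{enumerate}
\item[(i)] If $\eps\le\eps_k-\gamma$, then $n_1^*=O(d^{1-1/k})$.
\item[(ii)] If $\eps\ge\eps_{k-1}+\gamma$, then $n_1^*=\Omega(d^{1-1/k})$.
\item[(iii)] If $\eps\ge\eps_\infty+\gamma$, then $n_1^*=\Omega(d)$.
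\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:sym}. To interpret the result, note that the adversary can create collisions but cannot destroy those among the retained samples. A $j$-fold collision is retained with probability about $(1-\eps)^j$. So the clean number of $j$-fold collisions can be imitated if $(1-\eps)\|P\|_j<\|Q\|_j$. The detector has to wait for the first order $k$ at which this fails, and $k$-fold collisions first appear at $n\asymp d^{1-1/k}$.

\section{Ingress Contamination: Uniformity Testing}\label{sec:unif}
Fix $\alpha\in(0,1)$ and let $U$ be uniform on $\cX$. Take
\[
\cP_1=\{U\},\qquad\cP_0=\{P:\TV(P,U)\ge\alpha\}.
\]
No flatness is assumed. Declaring $1$ now certifies the source as uniform. For $0<a\le1-\alpha$, let
\[
m_j(a)=a\Big(1+\frac\alpha a\Big)^j+(1-a)\Big(1-\frac\alpha{1-a}\Big)^j,\qquad
\eps_j(\alpha)=1-\big(\min_am_j(a)\big)^{-1/j}.
\]
For $j\ge2$ put $m_j(0)=\infty$, which is the limit as $a\downarrow0$. The number $m_j(a)$ is the $j$th moment of a nonconstant variable of mean $1$. Thus $m_j(a)^{1/j}$ is strictly increasing in $j$, and $0=\eps_1(\alpha)<\eps_2(\alpha)<\cdots$. As a sum of perspective functions, $m_j$ is jointly convex in $(a,\alpha)$. For $j\ge2$, its derivative in $a$ at $a=1-\alpha$ is $(1-j\alpha)(1-\alpha)^{-j}$. Therefore
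\[
\eps_j(\alpha)=1-(1-\alpha)^{1-1/j}\quad\text{for }j\ge1/\alpha,
\]
and the levels increase to $\alpha$ (see Figure~\ref{fig:stair}).

Let $\sigma_j=n^j/(j!\,d^{j-1})$. On the $k$th step we measure exponents along sequences with $n=o(d)$ and $\sigma_k\to\infty$. A positive pair $(\lambda_{0\bot|1},\lambda^\adv_{1|0})$ is \emph{achievable} if some sequence of detectors has
\[
\liminf\frac{-\log E_{0\bot|1}(n)}{\sigma_k}\ge\lambda_{0\bot|1},\qquad
\liminf\frac{-\log E^\adv_{1|0}(n)}{\sigma_k}\ge\lambda^\adv_{1|0}.
\]

\begin{thm}\label{thm:unif}
Fix $k\ge2$ and $\eps_{k-1}(\alpha)<\eps<\eps_k(\alpha)$. Then $n_1^*=\Theta(d^{1-1/k})$. Further, let
\[
\mu_j(a)=(1-\eps)^jm_j(a),\qquad \rho=\min\{\mu_k(a):\mu_{k-1}(a)\le1\}>1 .
\]
A positive pair is achievable if and only if, for some $\tau\in(1,\rho)$,
\begin{equation}\label{eq:region}
\lambda_{0\bot|1}\le D(\tau\|1),\qquad\lambda^\adv_{1|0}\le D(\tau\|\rho).
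\end{equation}
If $\sigma_k/\log n\to\infty$, the region is the same against oblivious adversaries.
\end{thm}

The theorem does not cover the critical levels $\eps=\eps_k(\alpha)$. For $k=2$ and $\eps\to0$, \eqref{eq:region} becomes the region of Huang and Meyn~\cite{HM}, after a change of normalization. Their worst-case alternatives also take two values.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=13cm,y=5cm,font=\footnotesize]
\draw[->] (0,0.4)--(0.54,0.4) node[right]{$\eps$};
\draw[->] (0,0.4)--(0,1.08);
\draw[red,dashed] (0,0.5)--(0.5,0.5) node[right]{i.i.d.\ replacements};
\draw[dotted,thick] (0,1)--(0.5,1) node[right]{strong contamination};
\foreach \k in {2,...,60}{\draw[very thick,teal] ({1-pow(2,1/(\k-1)-1)},{1-1/\k})--({1-pow(2,1/\k-1)},{1-1/\k});}
\node[teal] at (0.46,0.74) {ingress};
\foreach \x in {0.293,0.370,0.5}{\draw (\x,0.41)--(\x,0.39) node[below]{\x};}
\node[left] at (0,0.5){$1/2$};\node[left] at (0,0.667){$2/3$};
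\node[left] at (0,0.75){$3/4$};\node[left] at (0,1){$1$};
\end{tikzpicture}
\caption{The exponent of $d$ in the sample complexity of certifying uniformity, for $\alpha=1/2$. The jumps are at $\eps=1-2^{-(1-1/k)}$.}
\label{fig:stair}
\end{figure}

\begin{rem}
Under memoryless ingress with i.i.d.\ replacements, the data are i.i.d.\ from a distribution at distance at least $\alpha-\eps$ from $U$. So $O(\sqrt d)$ samples suffice for every $\eps<\alpha$~\cite{Paninski}. In view of the last sentence of Theorem~\ref{thm:unif}, the staircase comes from coordinating the replacements, and the adversary need not see the data.
\end{rem}

\begin{rem}\label{rem:identity}
For $\eps<\eps_k(\alpha)$, the bound $n_1^*=O(d^{1-1/k})$ holds with any known distribution $Q$ in place of $U$. The opposite decision is harder: reliably declaring ``far from $U$'' needs $n_0^*=\Omega(d)$ for every $\eps>0$. This follows from Theorem~\ref{thm:stair}(iii), applied to a flat subclass with the hypotheses exchanged, because $\|P\|_j\ge\|U\|_j$.
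\end{rem}

We prove~\eqref{eq:region} here. The bounds on $n_1^*$ and the two claims below are proved in Appendix~\ref{app:unif}. Note that $\sigma_{j+1}=o(\sigma_j)$ and $\sigma_1=n$. In particular, the exceptional probability in~\eqref{eq:sandwich} is negligible at speed $\sigma_k$.

\paragraph*{Achievability}
Let $R_j(h)=\sum_{i\ge j}G_i(h)=\sum_x(h_x-j+1)_+$. This counts the samples that are at least the $j$th occurrence of their symbol. Fix $\tau\in(1,\rho)$ and a small $\beta>0$. The detector declares $1$ when
\[
R_k\le\tau\sigma_k\quad\text{and, if }k\ge3,\quad R_{k-1}\le(1+\beta)\sigma_{k-1}.
\]
For $P\in\cP_0$, let $a(P)\in(0,1-\alpha]$ be the fraction of symbols with $P(x)>1/d$.
\begin{clm}\label{clm:upper}
Let $2\le j\le k$ and $u>1$. Under $U$,
\[
\PP(R_j(N)>u\sigma_j)\le e^{-\sigma_j(D(u\|1)-o(1))}.
\]
Along any sequence of $P\in\cP_0$ with $a(P)\to a$, and for any finite $\mu$ with $u<\mu\le\mu_j(a)$,
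\[
\PP(R_j(K)\le u\sigma_j)\le e^{-\sigma_j(D(u\|\mu)-o(1))}.
\]
\end{clm}
The first bound gives the exponent $D(\tau\|1)$ on clean data. For the other exponent, let $\rho_\beta=\min\{\mu_k(a):\mu_{k-1}(a)\le1+\beta\}$. By compactness $\rho_\beta\to\rho$ as $\beta\to0$, so we may assume $\rho_\beta>\tau$. Passing to subsequences, it suffices to consider sequences of $P$ with $a(P)\to a$. No attack can bring $R_j$ below $R_j(K)$. If $k\ge3$ and $\mu_{k-1}(a)>1+\beta$, the second check passes with probability $e^{-\Omega(\sigma_{k-1})}$, which is negligible. Otherwise $\mu_k(a)\ge\rho_\beta$, and the first check gives the exponent $D(\tau\|\rho_\beta)$. Now let $\beta\to0$ slowly with $d$.

\paragraph*{Converse}
Choose $a>0$ with $\mu_{k-1}(a)<1$. Such points exist because $\eps>\eps_{k-1}(\alpha)$. By convexity they are dense in $\{\mu_{k-1}\le1\}$, so $\mu_k(a)$ can be made arbitrarily close to $\rho$. Since $\mu_j(a)^{1/j}$ increases with $j$, every small $\beta>0$ satisfies $\mu_j(a)<1-2\beta$ for all $1\le j<k$.

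Let $P^a$ spread mass $\lfloor ad\rfloor/d+\alpha$ evenly over $\lfloor ad\rfloor$ symbols, give mass zero to $n$ \emph{spare} symbols, and spread the remaining mass evenly over the rest. Then $P^a\in\cP_0$, its probabilities are $O(1/d)$, and $d^{j-1}\|P^a\|_j^j\to m_j(a)$.

Let $\Phi_j=G_j-G_{j+1}$ count the symbols seen exactly $j$ times. Fix $\tau\in(1,\rho)$, and set $b_j=(1-2\beta)\sigma_j$ for $j<k$, $b_k=\tau\sigma_k$, and $b_j=0$ for $j>k$.
\begin{clm}\label{clm:lower}
Let $B_0=\{\Phi_j(K)\le b_j\text{ for all }j\ge1\}$ under $P^a$, and let $B_1=\{\Phi_j(N)\ge b_j\text{ for all }j\ge1\}$ under $U$. Then
\[
\PP(B_0)\ge e^{-\sigma_k(D(\tau\|\mu_k(a))+o(1))},\qquad \PP(B_1)\ge e^{-\sigma_k(D(\tau+\beta\|1)+o(1))}.
\]
\end{clm}
Suppose that $\lambda_{0\bot|1}>D(\tau+\beta\|1)$. Then eventually $E_{0\bot|1}(n)\le\PP(B_1)/2$. Under $U$, sequences with the same profile are equally likely. Hence there is a profile with $\Phi^*\ge b$ such that, on a uniformly random sequence with this profile, the detector declares $1$ with probability at least $1/2$.

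On $B_0$ we have $\Phi(K)\le\Phi^*$. For each $j$, the adversary takes $\Phi^*_j-\Phi_j(K)$ unused spare symbols, $j$ times each, and it inserts all of these in random order. This fills the free locations exactly and produces the profile $\Phi^*$. Apply a uniformly random relabelling to $P^a$ and to the attack. Given $B_0$, the law of $Y^n$ is then invariant under permutations of locations and of symbols, so it is uniform over the sequences with that profile. Thus $E^\adv_{1|0}(n)\ge\PP(B_0)/2$.

Letting $\beta\to0$ and $\mu_k(a)\to\rho$, we get $\lambda^\adv_{1|0}\le D(\tau\|\rho)$ for every $\tau\in(1,\rho)$ with $D(\tau\|1)<\lambda_{0\bot|1}$. As $\lambda^\adv_{1|0}>0$, the supremum of these $\tau$ is less than $\rho$, and it satisfies~\eqref{eq:region}.

The attack uses the data only through $\Phi(K)$, which takes at most $(n+1)^k$ values on $B_0$. An oblivious adversary prepares its list for the most likely of them. This costs a factor $(n+1)^{-k}$, which is $e^{-o(\sigma_k)}$ when $\sigma_k/\log n\to\infty$. \hfill$\square$

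\section{Strong Contamination and Detectors that Cannot Abstain}
The sublinear rates above need both random locations and abstention. The next result rests on the known observation that a sublinear sample has few enough collisions for an adversary to edit all of them~\cite{ASZ,BV}.

\begin{thm}\label{thm:strong}
Let the hypotheses be label-invariant and $M$-flat. Under strong contamination, $\cE_1(n)\ge1-Mn/(\eps d)$. Under either ingress model, every detector that never abstains has $E^\adv_{1|0}(n)+E^\adv_{0|1}(n)\ge1-Mn/(\eps d)$.
\end{thm}
\begin{proof}
By averaging, assume that the detector sees only the profile. Let $H,H'$ be the sorted histograms of independent samples of size $m\le n$ from some $P\in\cP_0$ and $Q\in\cP_1$. Since $G_1(H)-G_1(H')\le m-G_1(H')=R_2(H')$, \eqref{eq:sort} gives $\delta(H,H')\le R_2(H)+R_2(H')$. Each $R_2$ is at most the number of colliding pairs, so $\E\,\delta(H,H')\le Mn^2/d$.

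For strong contamination take $m=n$. The adversary can turn $H$ into $H'$ if $\delta(H,H')\le\eps n$. Markov's inequality and the argument in~\eqref{eq:forge} give the bound.

For ingress, use the same $Z^n$ under both hypotheses. Let $V$ be its weight and $m=n-V$. If $\delta(H,H')\le V$, both adversaries can reach the profile of $\max(H,H')$, padded to size $n$ in the first coordinate. Each simulates the histogram it does not see. On this common profile the two error probabilities sum to one. Finally,
\[
\PP(\delta(H,H')>V)\le\frac{Mn^2}{d}\,\E\frac1{V+1}\le\frac{Mn}{\eps d}.\qedhere
\]
\end{proof}

As an example, let $\cP_0$ consist of the distributions that are uniform on half the alphabet. Let $\cP_1$ consist of those with $d/200$ symbols of probability $11/d$ and all other symbols equally likely. The pair $(d\|\cdot\|_2^2,\,d^2\|\cdot\|_3^3)$ equals $(2,4)$ on $\cP_0$ and about $(1.50,7.51)$ on $\cP_1$. At $\eps=0.1$, Theorem~\ref{thm:stair} gives $n_1^*=\Theta(d^{1/2})$ and $n_0^*=\Theta(d^{2/3})$. So $\Theta(d^{2/3})$ samples make all four errors small, whereas a detector that cannot abstain needs $\Omega(d)$.

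\appendices
\section{Proofs for Arbitrary Hypotheses}\label{app:general}
\begin{proof}[Proof of Claim~\ref{clm:conc}]
Write $\nabla_xf(h)=f(h+1_x)-f(h)$. For $f$ of at most exponential growth, $\frac{d}{dt}\E_{tr}f=\sum_xr_x\E_{tr}\nabla_xf$. For $t\in[0,1]$, let $F_t(h)=\E F(h+H_t)$ with $H_t\sim\Poi(te^\theta r)$, so that $F_t\in\cF$. Put $J(t)=\E_{(1-t)r}e^{\theta F_t}$. Then
\[
J'(t)=\sum_xr_x\,\E_{(1-t)r}\Big[e^{\theta F_t}\big(\theta e^\theta\nabla_xF_t-(e^{\theta\nabla_xF_t}-1)\big)\Big].
\]
For $z\in[0,1]$ and real $\theta$ we have $e^{\theta z}-1\le z(e^\theta-1)\le z\theta e^\theta$. So $J'\ge0$, and $J(0)\le J(1)$ is the claim.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:dual}]
Normalize $F(0)=0$, so that $0\le F(h)\le\sum_xh_x$. The normalized class is convex, and it is compact under pointwise convergence. Each map $F\mapsto\E_rF$ is continuous by dominated convergence. So the supremum is attained. The minimax theorem for a bilinear, separately continuous payoff on two convex sets, one of them compact~\cite{Sion}, gives
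\[
W(s,t)=\inf_\pi\max_{F\in\cF}\ \E_{(P,Q)\sim\pi}\big[\E_{sP}F-\E_{tQ}F\big],
\]
where $\pi$ ranges over finitely supported priors on $\cP_0\times\cP_1$. Choose $\pi$ for which the maximum is at most $w$, and let $H,H'$ have the two mixture laws.

By Kantorovich duality~\cite[Theorem~1.3]{Villani}, the minimum of $\E\,\delta(H,H')$ over couplings equals the supremum of $\E f(H)-\E f'(H')$ over bounded $f,f'$ with $f(h)-f'(h')\le\delta(h,h')$. Given such a pair, let $F(h)=\inf_{h'}(f'(h')+\delta(h,h'))$. Then $F\in\cF$ and $f\le F\le f'$. Hence $\E f(H)-\E f'(H')\le\E F(H)-\E F(H')\le w$.
\end{proof}

\section{Proofs for Label-Invariant Hypotheses}\label{app:sym}
\begin{proof}[Proof of Claim~\ref{clm:profile}]
Fix $j\ge1$ and let $p(v)=\PP(\Poi(e^v)\ge j)$, so that $p'(v)=e^{jv-e^v}/(j-1)!$. Regarded as a function of $p\in(0,1)$, the quantity $p'$ has the decreasing derivative $j-e^v$, so it is concave. Its maximum is $j^je^{-j}/(j-1)!\ge\sqrt j/e$, by the bound $j!\le ej^{j+1/2}e^{-j}$. A nonnegative concave function on $(0,1)$ is at least $p(1-p)$ times its maximum. Therefore
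\[
\frac{d}{dv}\log\frac{p(v)}{1-p(v)}\ge\frac{\sqrt j}e .
\]
Let $p_x=\PP(H_x\ge j)$, $q_x=\PP(H'_x\ge j)$ and $z=\exp(\eta\sqrt j/e)$. Integrating over an interval of length $\eta$ gives $q_x(1-p_x)\ge z\,p_x(1-q_x)$, which is also trivially true if $r_x=0$. So the independent variables $\xi_x=\mathbf{1}\{H_x\ge j\}-\mathbf{1}\{H'_x\ge j\}$ satisfy
\[
\E z^{\xi_x}=1+(z-1)\big(p_x(1-q_x)-q_x(1-p_x)/z\big)\le1 .
\]
It follows that $\PP(G_j(H)-G_j(H')\ge i)\le z^{-i}$. Summing over $i\ge1$ and then over $j$,
\[
\E\,\delta(G(H),G(H'))\le\sum_{j\ge1}\frac1{e^{\eta\sqrt j/e}-1}\le\int_0^\infty\frac{dy}{e^{\eta\sqrt y/e}-1}=\frac{\pi^2e^2}{3\eta^2}<\frac{25}{\eta^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
Since $e^{-r}r^j/j!\le\PP(\Poi(r)\ge j)\le r^j/j!$, every $M$-flat $P$ satisfies
\begin{equation}\label{eq:flat}
e^{-tM/d}\,\frac{t^j\|P\|_j^j}{j!}\le\bar G_j(tP)\le\frac{t^j\|P\|_j^j}{j!}.
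\end{equation}
We apply Theorem~\ref{thm:sym} with slack $\gamma/2$.

(i) Let $\eps'=\eps+\gamma/2$. Every pair $(P,Q)$ has some $j\le k$ with $\|Q\|_j\le(1-\eps'-\gamma/2)\|P\|_j$. Put $\kappa=(\gamma/2)^k/2$, and let $tM/d\le\kappa$. Then
\[
e^{-tM/d}(1-\eps')^j-(1-\eps'-\gamma/2)^j\ge\kappa .
\]
By~\eqref{eq:flat} and $\|P\|_j^j\ge d^{1-j}$, the $j$th term for this pair is at least $\kappa t^j/(j!\,d^{j-1})\ge\kappa t^k/(k!\,d^{k-1})$. Thus $S_{\eps'}=O(d^{1-1/k})$.

(ii) Let $\eps'=\eps-\gamma/2$. Some pair has $\|Q\|_j\ge(1+\gamma/4)(1-\eps')\|P\|_j$ for all $j<k$. If $e^{tM/d}\le1+\gamma/4$, then by~\eqref{eq:flat} the terms $j<k$ vanish for this pair. So
\[
\Gamma_{\eps'}(t)\le d\sum_{j\ge k}\frac{(tM/d)^j}{j!}=O(t^k/d^{k-1}),
\]
and $S_{\eps'}=\Omega(d^{1-1/k})$.

(iii) The argument of (ii) now makes every term vanish. So $\Gamma_{\eps'}(t)=0$ for $t\le(d/M)\log(1+\gamma/4)$.
\end{proof}

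\section{Proofs for Uniformity Testing}\label{app:unif}
We first reduce arbitrary alternatives to those taking two values.
\begin{clm}\label{clm:jensen}
Let $j\ge2$, and let $\chi\ge0$ be convex on $[0,\infty)$ with $\chi(0)=0$ and $\chi(r)\sim r^j/j!$ as $r\to0$. Let $t=o(d)$, $P\in\cP_0$ and $a(P)\to a$. Then
\[
\liminf\ \frac{j!\,d^{j-1}}{t^j}\sum_x\chi(tP(x))\ge m_j(a).
\]
\end{clm}
\begin{proof}
Write $\ell=t/d$, $a'=a(P)$ and $\alpha'=\TV(P,U)\ge\alpha$. Jensen's inequality on $\{x:P(x)>1/d\}$ and on its complement gives
\[
\frac1d\sum_x\chi(tP(x))\ge a'\chi\Big(\ell\Big(1+\frac{\alpha'}{a'}\Big)\Big)+(1-a')\chi\Big(\ell\Big(1-\frac{\alpha'}{1-a'}\Big)\Big).
\]
The right side is convex in $\alpha'$ and least at $\alpha'=0$, so we may replace $\alpha'$ by $\alpha$. If $a>0$, the claim follows from the asymptotics of $\chi$. If $a=0$, then for any fixed $L$ we eventually have $1+\alpha/a'\ge L$. As $\chi(r)/r$ is nondecreasing, the first term is then at least $\alpha\chi(\ell L)/L\sim\alpha L^{j-1}\ell^j/j!$. Let $L\to\infty$.
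\end{proof}

\begin{proof}[Proof of the bounds on $n_1^*$ in Theorem~\ref{thm:unif} and Remark~\ref{rem:identity}]
Let $\chi(r)=\E(\Poi(r)-k+1)_+$. Its derivative $\PP(\Poi(r)\ge k-1)$ is increasing, so $\chi$ is convex. Also $\sum_{j\ge k}\bar G_j(r)=\sum_x\chi(r_x)$. Choose $\eps'<\eps_k(\alpha)$ slightly larger than $\eps$, and keep only the terms $j\ge k$ in $\Gamma$. For $t=o(d)$, Claim~\ref{clm:jensen} along subsequences gives
\begin{equation}\label{eq:gap}
\Gamma_{\eps'}(t)\ge\frac{t^k}{k!\,d^{k-1}}\Big((1-\eps')^k\min_am_k(a)-1-o(1)\Big).
\end{equation}
The bracket tends to a positive constant. So $S_{\eps'}=O(d^{1-1/k})$, and Theorem~\ref{thm:sym} gives the upper bound.

For the lower bound, take $a$ with $\mu_{k-1}(a)<1$ and restrict $\cP_0$ to the relabellings of $P^a$, built without spare symbols. These hypotheses are flat, and their level $\eps_{k-1}$ tends to $1-m_{k-1}(a)^{-1/(k-1)}<\eps$. Apply Theorem~\ref{thm:stair}(ii).

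For a general $Q$ we use the standard device of splitting symbols~\cite{Goldreich}. Fix a large $L$. The detector replaces each observed $x$ by a uniformly random one of $1+\lfloor LdQ(x)\rfloor$ copies of $x$. This preserves total variation distances and maps ingress attacks to ingress attacks. The new alphabet has size $d'\in[Ld,(L+1)d]$. The image of $Q$ has all probabilities at most $(1+1/L)/d'$. Hence the images of the alternatives are at distance at least $\alpha-1/L$ from uniform. These two conditions define label-invariant hypotheses. For them, \eqref{eq:gap} holds with $d'$ in place of $d$, $\alpha-1/L$ in place of $\alpha$, and $(1+1/L)^k$ in place of the subtracted $1$. The function $\min_am_k(a)$ is convex in $\alpha$ and so continuous. The bracket therefore stays positive for large $L$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:upper}]
For fixed $\theta$, let $f(i)=e^{\theta(i-j+1)_+}$ and $\psi(r)=\log\E f(\Poi(r))$. As $r\to0$,
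\[
\psi(r)=(e^\theta-1)r^j/j!+O(r^{j+1}).
\]
Thus $\log\E e^{\theta R_j(N^+)}=\sigma_j\big((e^\theta-1)e^{j\eta}+o(1)\big)$. Apply Markov's inequality with $\theta=\log u$, use~\eqref{eq:sandwich} and $\sigma_j=o(n)$, and let $\eta\to0$. This gives the first bound.

Now let $\theta<0$. Differentiation gives
\[
\psi'(r)=(e^\theta-1)\,\frac{\sum_{i\ge j-1}f(i)r^i/i!}{\sum_{i\ge0}f(i)r^i/i!}.
\]
The ratio is an upper tail probability in an exponential family with parameter $\log r$, so it increases with $r$. Hence $\chi=\psi/(e^\theta-1)$ satisfies the hypotheses of Claim~\ref{clm:jensen}, and
\[
\log\E e^{\theta R_j(K^-)}\le\sigma_j\big((e^\theta-1)e^{-j\eta}\mu+o(1)\big).
\]
Take $\theta=\log(u/\mu)$ and conclude as before.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:lower}]
Consider $G_j(K^+)$ under $P^a$ and $G_j(N^\pm)$ under $U$. Each is a sum of independent Bernoulli variables whose parameters tend to zero uniformly. Its mean is $(\mu+o(1))\sigma_j$, where $\mu=e^{j\eta}\mu_j(a)$ and $\mu=e^{\pm j\eta}$, respectively. So $\sigma_j^{-1}\log\E e^{\theta G_j}\to\mu(e^\theta-1)$ for every real $\theta$. This limit is finite and differentiable. By the G\"artner--Ellis theorem~\cite[Theorem~2.3.6]{DZ}, for $j\le k$ the ratio $G_j/\sigma_j$ satisfies a large deviation principle with speed $\sigma_j$ and rate $D(\cdot\|\mu)$.

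Outside the exceptional event in~\eqref{eq:sandwich}, $B_0$ holds if $G_j(K^+)\le b_j$ for $1\le j\le k+1$. These are decreasing events in independent variables. By Harris's inequality~\cite{Harris}, their intersection has probability at least the product of their probabilities. For $j<k$ and small $\eta$, the probability tends to $1$. For $j=k$ it is $e^{-\sigma_k(D(\tau\|e^{k\eta}\mu_k(a))+o(1))}$. For $j=k+1$ it is $e^{-O(\sigma_{k+1})}=e^{-o(\sigma_k)}$. Letting $\eta\to0$ proves the first bound.

The event $B_1$ holds if $G_k(N)\ge(\tau+\beta)\sigma_k$ and none of the following occurs:
\[
G_j(N)<(1-\beta)\sigma_j\quad(1\le j<k),\qquad G_{j+1}(N)>\beta\sigma_j\quad(1\le j\le k).
\]
Comparison with $N^-$, for small $\eta$, bounds the probability of each event of the first kind by $e^{-\Omega(\sigma_j)}$. For the second kind, Markov's inequality gives $\PP(G_{j+1}(N^+)>\beta\sigma_j)\le\exp(-\theta\beta\sigma_j+O(e^\theta\sigma_{j+1}))$ for every $\theta>0$. So all these events have probability $e^{-\omega(\sigma_k)}$. Finally, comparison with $N^-$ gives
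\[
\PP\big(G_k(N)\ge(\tau+\beta)\sigma_k\big)\ge e^{-\sigma_k(D(\tau+\beta\|e^{-k\eta})+o(1))}.
\]
Letting $\eta\to0$ proves the second bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{MSP} M. Managoli, K. R. Sahasranand and V. M. Prabhakaran, ``Robust hypothesis testing with abstention,'' arXiv:2501.12938, 2025.
\bibitem{Huber} P. J. Huber, ``A robust version of the probability ratio test,'' \emph{Ann. Math. Statist.}, vol.~36, 1965.
\bibitem{VPJ} S. Vallinayagam, A. Pensia and V. Jog, ``On the sample complexity of robust binary hypothesis testing,'' arXiv:2605.24741, 2026.
\bibitem{GKKM} S. Goldwasser, A. T. Kalai, Y. T. Kalai and O. Montasser, ``Beyond perturbations: Learning guarantees with arbitrary adversarial test examples,'' in \emph{NeurIPS}, 2020.
\bibitem{GHMS} S. Goel, S. Hanneke, S. Moran and A. Shetty, ``Adversarial resilience in sequential prediction via abstention,'' in \emph{NeurIPS}, 2023.
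\bibitem{LG} Y. Luo and C. Gao, ``Adaptive robust confidence intervals,'' arXiv preprint, 2024.
\bibitem{BLMT} G. Blanc, J. Lange, A. Malik and L.-Y. Tan, ``On the power of adaptivity in statistical adversaries,'' arXiv:2111.10352, 2021.
\bibitem{BV} G. Blanc and G. Valiant, ``Adaptive and oblivious statistical adversaries are equivalent,'' arXiv:2410.13548, 2024.
\bibitem{CHLLN} C. L. Canonne, S. B. Hopkins, J. Li, A. Liu and S. Narayanan, ``The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination,'' arXiv:2307.10273, 2023.
\bibitem{Paninski} L. Paninski, ``A coincidence-based test for uniformity given very sparsely sampled discrete data,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{HM} D. Huang and S. Meyn, ``Generalized error exponents for small sample universal hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
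\bibitem{Valiant} P. Valiant, ``Testing symmetric properties of distributions,'' \emph{SIAM J. Comput.}, vol.~40, 2011.
\bibitem{VV} G. Valiant and P. Valiant, ``Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs,'' in \emph{STOC}, 2011.
\bibitem{RRSS} S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith, ``Strong lower bounds for approximating distribution support size and the distinct elements problem,'' \emph{SIAM J. Comput.}, vol.~39, 2009.
\bibitem{ASZ} J. Acharya, Z. Sun and H. Zhang, ``Robust testing and estimation under manipulation attacks,'' arXiv:2104.10740, 2021.
\bibitem{BY} H. Black and C. Ye, ``Distribution testing in the presence of arbitrarily dominant noise with verification queries,'' arXiv:2509.17269, 2025.
\bibitem{Alon} N. Alon, N. Gravin, T. Pollner, A. Rubinstein, H. Wang, S. M. Weinberg and Q. Zhang, ``A bicriterion concentration inequality and prophet inequalities for $k$-fold matroid unions,'' arXiv:2411.11741, 2024.
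\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, 1958.
\bibitem{Villani} C. Villani, \emph{Topics in Optimal Transportation}. American Mathematical Society, 2003.
\bibitem{Goldreich} O. Goldreich, ``The uniform distribution is complete with respect to testing identity to a fixed distribution,'' ECCC report, 2016.
\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.
\bibitem{Harris} T. E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, 1960.
\end{thebibliography}
\end{document}
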